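\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pfin}{p_{\rm fin}}
\newcommand{\A}{\mathcal A}

\title{Hidden Convexity and a Sharp Uniqueness Range for Mean-Field Schr\"odinger Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field Schr\"odinger bridge (MFSB) problem asks for the cheapest feedback that steers a population of interacting diffusions between two given distributions. It is nonconvex in general, and the uniqueness of its solution has been an open question since it was introduced. We settle this question for the attractive power laws $W(x)=\beta|x|^\alpha/\alpha$ with $\alpha>1$. In each dimension $d\ge2$, the bridge is unique for all endpoint distributions and noise levels if and only if $2\le\alpha\le3$. In this range, which includes the cubic potential of granular media, the problem is strictly convex once the motion of the center of mass is fixed. The convexity holds in every dimension, for sums of such powers, and at every interaction strength and horizon. It follows that the Schr\"odinger system has exactly one solution and that, for compactly supported endpoints, a Sinkhorn-type algorithm converges linearly to the global optimum. We also find the exact convexity threshold for the repulsive Coulomb interaction in the plane.
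\end{abstract}

\section{Introduction}

\noindent\textbf{The problem.} In the mean-field limit, a typical member of a population of interacting agents in $\R^d$ obeys
\[
\mathrm dX_t=\{\sigma u_t(X_t)-(\nabla W*p_t)(X_t)\}\dd t+\sigma\dd B_t,\qquad X_t\sim p_t .
\]
Here $u$ is a feedback control, $B$ is a standard Brownian motion, $\sigma>0$, and $W$ is an even interaction potential. Given two probability density functions (PDFs) $\pin,\pfin$, the \emph{mean-field Schr\"odinger bridge (MFSB)} problem is
\begin{equation}\label{MFSB}
\begin{aligned}
&\underset{u,p}{\text{minimize}}&&\frac12\int_0^1\!\!\int_{\R^d}|u_t|^2\dd p_t\dd t\\
&\text{subject to}&&\partial_tp_t+\nabla\cdot\big(p_t(\sigma u_t-\nabla W*p_t)\big)=\frac{\sigma^2}2\Delta p_t,\qquad p_0=\pin,\quad p_1=\pfin .
\end{aligned}
\end{equation}
Any other horizon reduces to $[0,1]$ by rescaling $W$ and $\sigma$. We ask when \eqref{MFSB} has a single solution, and when that solution can be computed. The potential will satisfy one of the following assumptions.
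\begin{itemize}
\item[\textbf{A1}] $W(x)=\sum_j\beta_j|x|^{\alpha_j}/\alpha_j$ is a finite sum with $\beta_j>0$ and $2\le\alpha_j\le3$, and $d\ge1$.
\item[\textbf{A1$'$}] $W(x)=\beta|x|^\alpha/\alpha$ with $\beta>0$ and $\alpha>1$, and $d\ge2$.
\end{itemize}
Under \textbf{A1}, $\alpha$ denotes the largest exponent and $\beta$ its coefficient. Set $q:=\max\{2,2\alpha-2\}$ and $m_k(p):=\int|x|^k\dd p$. For the endpoints we assume:
\begin{itemize}
\item[\textbf{A2}] $\pin$ and $\pfin$ have finite entropy and finite $q$th moments.
\end{itemize}
The competitors in \eqref{MFSB} are the weakly continuous distributional solutions with $\int_0^1m_q(p_t)\dd t<\infty$. This condition makes the interaction force square integrable. Controls that agree $p_t\dd t$-a.e. are identified.

\smallskip
\noindent\textbf{Related works.} Backhoff et al.\ \cite{BCGL} introduced the MFSB and proved existence when the Hessian of $W$ is bounded above. They left uniqueness open because the objective is not convex in general. Hern\'andez and Tangpi \cite{HT} obtained duality and particle limits, and they record uniqueness as still open \cite[Remark 2.6]{HT}. For quadratic $W$, the mean decouples and a classical bridge remains \cite{CGPmf}. On the computational side, Chen \cite{Chen} gave a locally convergent proximal method. Eldesoukey, Chen and Halder \cite{ECH}, whose work is our starting point, derived a Schr\"odinger system for \eqref{MFSB} and a nested Sinkhorn algorithm, and proved its local convergence under smallness conditions.

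Two earlier convexity results are close to ours. For Dyson's Brownian motion ($d=1$, $W=-\log|x|$), an identity for the Hilbert transform turns the cubic term $\int|\nabla W*p|^2\dd p$ into a multiple of $\int p^3$, so the action is convex \cite{Mat,Gui}. Lopes \cite{Lopes} showed that the quadratic functional $\iint|x-y|^\alpha\dd p\dd p$ is convex at fixed center of mass for $2\le\alpha\le4$. We also fix the center of mass, but our functional is cubic and nonlocal, and the range of exponents is different. Bridges with a mean-field running cost that is \emph{assumed} convex or nearly convex are studied in \cite{WY}. Conditional gradient methods for convex mean-field costs appear in \cite{LP,CRW,KRWZ}, and our outer iteration is of that type.

\smallskip
\noindent\textbf{Motivation.} The Schr\"odinger system is only a necessary condition for optimality. Without further structure, an algorithm that solves it cannot claim to have found the best controller. Power laws are a natural place to look for such structure. They are standard models of aggregation, and $W=|x|^3$ gives the granular media equation \cite{BCCP,CMV}.

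\smallskip
\noindent\textbf{Contributions.} We prove the following.
\begin{itemize}
\item Under \textbf{A1}, the functional $p\mapsto\int|\nabla W*p|^2\dd p$ is convex along mixtures of measures with a common mean (Theorem~\ref{thm:convex}). Hence \eqref{MFSB} has exactly one solution, with no smallness condition of any kind (Theorem~\ref{thm:unique}).
\item Under \textbf{A1}, the Schr\"odinger system is sufficient for global optimality (Theorem~\ref{thm:system}). For compactly supported endpoints, a Sinkhorn algorithm converges to the optimum at a linear rate (Theorem~\ref{thm:rate}).
\item The range $[2,3]$ is exact. For $d\ge2$ and every other $\alpha>1$, uniqueness fails for some Gaussian mixtures (Theorem~\ref{thm:sharp}).
\item For $W=-\beta\log|x|$ in the plane, the running cost is convex exactly when $\beta\le\frac32\sigma^2$, and the bridge is then unique (Theorem~\ref{thm:coulomb}).
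\end{itemize}

\section{Conditions for Uniqueness}

Write $w:=\nabla W$, and let $H(\cdot|\cdot)$ denote relative entropy. Convexity always refers to mixtures $(1-\tau)p+\tau p'$. The constants $c,C>0$ may change from line to line.

\subsection{Entropic Formulation}

Let $R$ be the law on $C([0,1];\R^d)$ of $X_0+\sigma B$, where $X_0\sim\pin$. Let $\Pi$ be the set of path laws $P$ whose time marginals satisfy $P_0=\pin$ and $P_1=\pfin$, and put
\[
\A:=\Big\{P\in\Pi:\ H(P|R)<\infty,\ \int_0^1m_q(P_t)\dd t<\infty\Big\}.
\]
By Girsanov's theory \cite{Leo12}, under $P\in\A$ we have $\mathrm dX_t=v_t\dd t+\sigma\dd B_t$ with
\[
\sigma^2H(P|R)=\tfrac12\|v\|^2,\qquad\|v\|^2:=\E\int_0^1|v_t|^2\dd t .
\]
Conversely, the law $P$ of any process of this form started from $\pin$ satisfies $\sigma^2H(P|R)\le\frac12\|v\|^2$. The control cost of $P\in\A$ is
\[
J(P):=\frac1{2\sigma^2}\E\int_0^1|v_t+(w*P_t)(X_t)|^2\dd t .
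\]
Each $P\in\A$ gives a competitor in \eqref{MFSB} of cost at most $J(P)$, namely $p_t=P_t$ and $\sigma u_t(x)=\E[v_t|X_t=x]+(w*P_t)(x)$. By the superposition principle \cite[Theorem 2.5]{Tre}, every competitor of finite cost arises in this way from some $P\in\A$ of equal cost. So the solutions of \eqref{MFSB} are exactly the images of the minimizers of $J$.

Define
\[
D(p):=\int|w*p|^2\dd p,\qquad L(p):=\iint\Delta W(x-y)\dd p\dd p,\qquad V:=\tfrac12(D-\sigma^2L),
\]
\[
F(P):=\sigma^2H(P|R)+\int_0^1V(P_t)\dd t .
\]
Let $\ell_t$ be the linear interpolation between the means of $\pin$ and $\pfin$, and let
\[
\A_0:=\{P\in\A:\ \E X_t=\ell_t\ \ \forall t\}.
\]
This set is convex. For $P\in\A$, put $h_t:=\ell_t-\E X_t$, and let $\mathcal CP\in\A_0$ be the law of $X+h$.

The next proposition rests on known ideas: the It\^o transformation of the interaction \cite{BB}, and the linear motion of the mean \cite{BCGL}. We prove it because our potentials need not have bounded Hessian.

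\begin{proposition}\label{prop}
Assume \textbf{A2}, and either \textbf{A1} or \textbf{A1$'$}. Then $\sigma^2J-F$ is constant on $\A$, the integral $\int_0^1m_q(P_t)\dd t$ is bounded on each sublevel set of $F$, and $F$ has a minimizer. Moreover,
\begin{equation}\label{center}
F(\mathcal CP)=F(P)-\frac12\int_0^1|\dot h_t|^2\dd t ,
\end{equation}
so every minimizer lies in $\A_0$.
\end{proposition}

\begin{proof}
Let $P\in\A$, and let $Y:=X-X'$, where $X'$ is an independent copy of $X$. We start with some estimates.

Suppose $\alpha\ge2$. For $p$ with mean $\bar p$ and $m_q(p)<\infty$, set $\xi(x):=|x-\bar p|^{\alpha-2}(x-\bar p)$. Since $w$ is odd and $\langle\xi(x)-\xi(y),x-y\rangle\ge2^{2-\alpha}|x-y|^\alpha$,
\[
\int\langle\xi,w*p\rangle\dd p=\frac12\iint\langle\xi(x)-\xi(y),w(x-y)\rangle\dd p\dd p\ge2^{1-\alpha}\beta\iint|x-y|^q\dd p\dd p .
\]
Jensen's inequality gives $\int|\xi|^2\dd p\le\iint|x-y|^q\dd p\dd p$. By Cauchy--Schwarz,
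\begin{equation}\label{E1}
\beta^2\iint|x-y|^q\dd p\dd p\le2^qD(p).
\end{equation}
Suppose instead $\alpha<2$, so that $d\ge2$. The function $(|y|^2+\epsilon)^{1/2}$ is $1$-Lipschitz and has Laplacian at least $(|y|^2+\epsilon)^{-1/2}$. Applying It\^o's formula to it and letting $\epsilon\downarrow0$ gives
\begin{equation}\label{E2}
\sigma^2\,\E\int_0^1|Y_t|^{-1}\dd t\le\E|Y_1|+2\|v\| .
\end{equation}
Now $\Delta(|x|^\alpha/\alpha)=(d+\alpha-2)|x|^{\alpha-2}$. Taking $k=2$ in the first case and $k=1/(2-\alpha)$ in the second, we have $k>1$ and
\begin{equation}\label{E3}
\E\int_0^1(\Delta W(Y_t))^k\dd t\le C\Big(1+\|v\|^2+\int_0^1D(P_t)\dd t\Big).
\end{equation}

It\^o's formula for $W(Y_t)$ reads
\begin{equation}\label{ito}
\E W(Y_1)-\E W(Y_0)=2\,\E\int_0^1\langle v_t,(w*P_t)(X_t)\rangle\dd t+\sigma^2\int_0^1L(P_t)\dd t .
\end{equation}
The stochastic integral has mean zero because $w(Y)$ is square integrable. For $\alpha<2$, one first replaces $|y|^2$ by $|y|^2+\epsilon$ and then passes to the limit by \eqref{E3} and dominated convergence. The left side of \eqref{ito} depends only on the endpoints. Expanding the square in $J$ now shows that $\sigma^2J-F$ is constant.

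The set $\A$ is nonempty, since by \textbf{A2} it contains the mixture of Brownian bridges with endpoint law $\pin\otimes\pfin$. By \eqref{E3}, both $H(P|R)$ and $\int D(P_t)\dd t$ are bounded on a sublevel set of $F$. So are $\sup_tm_2(P_t)$ and, by \eqref{E1}, $\int m_q(P_t)\dd t$. A minimizing sequence therefore has a subsequence that converges weakly to an element of $\A$. Along it, $H$ is lower semicontinuous, and $\int L(P_t)\dd t$ converges by the uniform integrability in \eqref{E3}. Also,
\begin{equation}\label{lsc}
p^n\to p\text{ weakly and }\sup_nm_2(p^n)<\infty\quad\Longrightarrow\quad D(p)\le\liminf_nD(p^n).
\end{equation}
Indeed, along a subsequence with $D(p^n)$ bounded, the $q$th moments are bounded. As $q>\alpha-1$, we get $w*p^n\to w*p$ locally uniformly, and \eqref{lsc} follows. Fatou's lemma now gives a minimizer.

Finally, $V$ is translation invariant, $X+h$ has drift $v+\dot h$, $\E v_t=\dot\ell-\dot h_t$, and $\int_0^1\dot h_t\dd t=0$. These facts give \eqref{center}.
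\end{proof}

\subsection{Convexity at Fixed Center of Mass}

A symmetric kernel $k$ is \emph{positive} if $\sum_{i,j}\eta_i\eta_jk(r_i,r_j)\ge0$ for all finite families of points $r_i$ and reals $\eta_i$. It is \emph{conditionally positive} if this holds whenever $\sum_i\eta_i=0$. Products of positive kernels are positive. On $(0,\infty)$, the kernel $(r+s+c)^{-\rho}$ is positive for $\rho>0$ and $c\ge0$, because it is a mixture of the kernels $e^{-\lambda r}e^{-\lambda s}$.

A smooth kernel $k$ on $(0,\infty)$ is conditionally positive if $\partial_r\partial_sk$ is positive. Indeed, when $\sum_i\eta_i=0$, the double sum equals $\iint N(r)N(s)\,\partial_r\partial_sk\dd r\dd s$ with $N(r):=\sum_{r_i\le r}\eta_i$. Throughout this subsection, $S:=r+s$.

The following lemma is related to Kwong's theorem that $(r^\gamma+s^\gamma)/(r+s)$ is positive for $0\le\gamma\le1$ \cite{Kwong}. The Fourier approach to such kernels is classical \cite{BP}.

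\begin{lemma}\label{lem}
If $0<\gamma<\min\{1,\rho\}$ and $2\lambda\ge\rho+\gamma$, then the kernel
\[
M^\gamma_{\rho,\lambda}(r,s):=\lambda\,\frac{r^\gamma+s^\gamma}{S^\rho}-\rho\,\frac{r^{1+\gamma}+s^{1+\gamma}}{S^{\rho+1}}
\]
is positive on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $a:=(\rho+\gamma)/2$ and $b:=(\rho-\gamma)/2>0$. Mellin inversion of Euler's beta integral gives
\[
S^{-\rho}=\frac1{2\pi}\int_\R\mathsf B(y)\,r^{-a-iy}s^{-b+iy}\dd y,\qquad\mathsf B(y):=\frac{\Gamma(a+iy)\Gamma(b-iy)}{\Gamma(\rho)},
\]
and $\mathsf B$ decays exponentially. The kernel $M^\gamma_{\rho,\lambda}$ is the sum of the real kernel $r^\gamma(\lambda+r\partial_r)S^{-\rho}$ and its transpose. Since $a-\gamma=b$,
\[
M^\gamma_{\rho,\lambda}(r,s)=\frac1\pi\int_\R\big[(\lambda-a)\operatorname{Re}\mathsf B(y)+y\operatorname{Im}\mathsf B(y)\big]\,r^{-b-iy}\,\overline{s^{-b-iy}}\dd y .
\]
It suffices to show that the bracket, which is even in $y$, is nonnegative. For $y>0$, the series for $\Gamma'/\Gamma$ gives
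\[
\arg\mathsf B(y)=\int_b^a\operatorname{Im}\frac{\Gamma'}{\Gamma}(x+iy)\dd x=\sum_{n\ge0}\int_{b+n}^{a+n}\frac{y\dd x}{x^2+y^2}\in\Big[0,\frac\pi2\Big].
\]
The upper bound holds because $a-b<1$, so the intervals are disjoint subsets of $(0,\infty)$. Thus the real and imaginary parts of $\mathsf B(y)$ are nonnegative. Since $\lambda\ge a$, so is the bracket.
\end{proof}

\begin{theorem}\label{thm:convex}
Under \textbf{A1}, the functionals $D$ and $V$ are convex on the set of probability measures on $\R^d$ with finite $q$th moment and a given mean.
\end{theorem}

\begin{proof}
By Schoenberg's theorem \cite{Sch}, $-|x-y|^a$ is conditionally positive on $\R^d$ for $0\le a\le2$. Hence
\begin{equation}\label{schoenberg}
\iint\Delta W(x-y)\dd\eta\dd\eta\le0
\end{equation}
for every signed measure $\eta$ with zero mass and finite first absolute moment. So $-L$ is convex, and it remains to treat $D$.

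\emph{Step 1: the second variation.} Symmetrization gives $D(p)=\frac13\iiint T\dd p\dd p\dd p$, where
\[
T(x,y,z):=\langle w(x-y),w(x-z)\rangle+\langle w(y-x),w(y-z)\rangle+\langle w(z-x),w(z-y)\rangle .
\]
We have $T(x,y,z)=K(x-z,y-z)$ with
\[
K(x,y):=\langle w(x),w(y)\rangle+\langle w(x-y),w(x)-w(y)\rangle .
\]
For $\eta=p'-p$ and $p^\tau=p+\tau\eta$, it follows that
\begin{equation}\label{second}
\partial_\tau^2D(p^\tau)=2\int\Big[\iint K(x-z,y-z)\,\eta(\mathrm dx)\eta(\mathrm dy)\Big]p^\tau(\mathrm dz).
\end{equation}
If $p$ and $p'$ have the same mean, every translate of $\eta$ has zero mass and zero first moment. So it suffices to prove $\iint K\dd\eta\dd\eta\ge0$ for all such $\eta$.

The kernel $K$ is continuous, and $|K|\le C(1+|x|^q+|y|^q)$. Approximate $p$ and $p'$ in the $q$-Wasserstein distance by finitely supported measures, translated to have the original mean. We may thus assume
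\begin{equation}\label{moments}
\eta=\sum_i\eta_i\delta_{x_i}\ \text{(a finite sum)},\qquad\sum_i\eta_i=0,\qquad\sum_i\eta_ix_i=0 .
\end{equation}
By continuity under translations of $\eta$ and in the exponents, we may also assume that all $x_i\ne0$ and that $2<\alpha_j<3$.

\emph{Step 2: removing the dimension.} Write $w(x)=f(|x|^2)x$, where $f(r)=\sum_j\beta_jr^{(\alpha_j-2)/2}$. All exponents of $f$ lie in $(0,\frac12)$. With $r=|x|^2$, $s=|y|^2$ and $\chi=\langle x,y\rangle$,
\[
K=f(r)f(s)\chi+f(S-2\chi)\big[rf(r)+sf(s)-\chi(f(r)+f(s))\big].
\]
The binomial series of $f(S-2\chi)$ converges absolutely for $|2\chi|\le S$, because the exponents are positive. Hence $K=\sum_{n\ge0}\chi^nK_n(r,s)$, where
\begin{align*}
K_0&=f(S)\,(rf(r)+sf(s)),\\
K_1&=f(r)f(s)-f(S)(f(r)+f(s))-2f'(S)(rf(r)+sf(s)),\\
K_n&=\frac{(-2)^n}{n!}\Big[f^{(n)}(S)(rf(r)+sf(s))+\frac n2f^{(n-1)}(S)(f(r)+f(s))\Big],\qquad n\ge2 .
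\end{align*}
Therefore
\[
\iint K\dd\eta\dd\eta=\sum_{n\ge0}\sum_{i,j}\langle\eta_ix_i^{\otimes n},\eta_jx_j^{\otimes n}\rangle\,K_n(|x_i|^2,|x_j|^2).
\]
By \eqref{moments}, the tensors $\eta_ix_i^{\otimes n}$ sum to zero for $n=0,1$. So it suffices to show that $K_0$ and $K_1$ are conditionally positive, and that $K_n$ is positive for $n\ge2$.

Below, $\delta$ and $\gamma$ range over the exponents of $f$. Note that $0<\gamma<\frac12<1-\delta$.

\emph{Step 3: $n\ge2$.} The $(n-1)$th derivative of $(-1)^nS^\delta$ is a positive multiple of $S^{-\rho}$, with $\rho=n-1-\delta$. Hence $K_n$ is a positive combination of the kernels $M^\gamma_{n-1-\delta,\,n/2}$. Lemma~\ref{lem} applies to them, since $\gamma<\rho$ and $n-\rho-\gamma=1+\delta-\gamma>0$.

\emph{Step 4: $n=0$.} We have
\[
\partial_r\partial_s\big[S^\delta(r^{1+\gamma}+s^{1+\gamma})\big]=\delta\,M^\gamma_{1-\delta,\,1+\gamma},
\]
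which is positive by Lemma~\ref{lem}. So $K_0$ is conditionally positive.

\emph{Step 5: $n=1$.} Write
\[
K_1=-2f'(S)(rf(r)+sf(s))-f(S)^2+[f(S)-f(r)][f(S)-f(s)].
\]
The first two terms are conditionally positive, because the kernels
\begin{align*}
\partial_r\partial_s\big[-S^{\delta-1}(r^{1+\gamma}+s^{1+\gamma})\big]&=(1-\delta)\,M^\gamma_{2-\delta,\,1+\gamma},\\
\partial_r\partial_s\big[-S^{\delta+\gamma}\big]&=(\delta+\gamma)(1-\delta-\gamma)\,S^{\delta+\gamma-2}
\end{align*}
are positive. For the third term, use $r^\delta=\frac{\sin\pi\delta}\pi\int_0^\infty\frac r{r+a}a^{\delta-1}\dd a$. This gives $f(r)=\int\frac r{r+a}\,\mathsf m(\mathrm da)$ for a positive measure $\mathsf m$, and so
\[
[f(S)-f(r)][f(S)-f(s)]=\iint\frac{ab\,rs}{(r+a)(s+b)(S+a)(S+b)}\,\mathsf m(\mathrm da)\,\mathsf m(\mathrm db).
\]
After symmetrization in $(a,b)$, the integrand becomes
\[
\frac{ab}2\cdot\frac r{(r+a)(r+b)}\cdot\frac s{(s+a)(s+b)}\cdot\Big[\frac{2rs}{(S+a)(S+b)}+\frac a{S+a}+\frac b{S+b}\Big].
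\]
This is a positive kernel in $(r,s)$. Hence $K_1$ is conditionally positive.
\end{proof}

\begin{theorem}\label{thm:unique}
Under \textbf{A1}--\textbf{A2} and for every $\sigma>0$, the cost $J$ is strictly convex on $\A_0$. It has a unique minimizer $P^\star$ on $\A$, and \eqref{MFSB} has a unique solution.
\end{theorem}

\begin{proof}
The entropy is strictly convex, and $P\mapsto\int V(P_t)\dd t$ is convex on $\A_0$ by Theorem~\ref{thm:convex}. By Proposition~\ref{prop}, $J$ equals $F/\sigma^2$ up to a constant, minimizers exist, and all of them lie in $\A_0$.
\end{proof}

\section{Schr\"odinger System and its Global Solution}

Throughout this section, \textbf{A1}--\textbf{A2} hold.

\subsection{Hopf-Cole Transform}

The first variation of $V$ at $p$ is
\[
U[p](x):=\frac12\iint T(x,y,z)\,p(\mathrm dy)p(\mathrm dz)-\sigma^2(\Delta W*p)(x).
\]
The double integral term equals $\frac12|(w*p)(x)|^2-\int\langle w(x-y),(w*p)(y)\rangle p(\mathrm dy)$, so evaluating $U[p]$ takes only convolutions.

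In our scaling, the factorization in \cite{ECH} is $p_t=e^{-2W*p_t/\sigma^2}\varphi_t\hat\varphi_t$. Multiply each of $\varphi_t,\hat\varphi_t$ by $e^{-W*p_t/\sigma^2}$, and call the results $\Phi_t,\hat\Phi_t$. For smooth solutions, substitution turns the system of \cite{ECH} into
\begin{equation}\label{system}
\partial_t\Phi_t+\frac{\sigma^2}2\Delta\Phi_t=\frac{U[p_t]}{\sigma^2}\Phi_t,\qquad
-\partial_t\hat\Phi_t+\frac{\sigma^2}2\Delta\hat\Phi_t=\frac{U[p_t]}{\sigma^2}\hat\Phi_t,\qquad p_t=\Phi_t\hat\Phi_t,
\end{equation}
with $p_0=\pin$ and $p_1=\pfin$. The control is given by $\sigma u_t=\sigma^2\nabla\log\Phi_t+w*p_t$. System \eqref{system} says that $p$ is the classical bridge for the state cost $U[p_t]$. We take this property as the definition of a solution, so that no regularity is assumed.

To make the definition precise, note that
\begin{equation}\label{Ubound}
c|x|^q-C(1+m_q(p))\le U[p](x)\le C(1+|x|^q+m_q(p)).
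\end{equation}
Indeed, if $|x|\ge\Lambda(1+|y|+|z|)$ with $\Lambda$ large, the first term of $T$ is at least $c|x|^q$, while the other two are at most $C\Lambda^{1-\alpha}|x|^q$ in absolute value. For the remaining $x$, we have $|T|\le C(1+|y|+|z|)^q$. The term $\Delta W$ is of lower order.

For $P\in\A$, let $R^P$ be the probability measure proportional to $\exp(-\sigma^{-2}\int_0^1U[P_t](X_t)\dd t)\,R$. For $Q\in\Pi$, put
\[
F_P(Q):=\sigma^2H(Q|R)+\int_0^1\!\!\int U[P_t]\dd Q_t\dd t=\sigma^2H(Q|R^P)+\text{const}.
\]
By \eqref{Ubound}, $F_P(Q)$ is finite exactly when $Q\in\A$. The set $\Pi$ is convex and closed in total variation. By Csisz\'ar's projection theorem \cite[Theorems 2.1, 2.2]{Csi}, $F_P$ has a unique minimizer $\mathcal SP\in\A$, and
\begin{equation}\label{csiszar}
F_P(Q)-F_P(\mathcal SP)\ge\sigma^2H(Q|\mathcal SP)\qquad\forall Q\in\A .
\end{equation}
We say that $P\in\A$ \emph{solves the Schr\"odinger system} if $\mathcal SP=P$. The \emph{gap} of $P$ is $g(P):=F_P(P)-F_P(\mathcal SP)\ge0$.

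\begin{theorem}\label{thm:system}
The Schr\"odinger system has exactly one solution in $\A$, namely the global minimizer $P^\star$. Moreover,
\begin{equation}\label{certificate}
\sigma^2H(P|P^\star)\le F(P)-F(P^\star)\le g(P)\qquad\forall P\in\A_0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $P\in\A$ and $P^\tau:=(1-\tau)P+\tau\mathcal SP$. Convexity of the entropy and Taylor's formula for $V$ give
\begin{equation}\label{descent}
F(P^\tau)\le F(P)-\tau g(P)+\tau^2\,\Xi(P),\qquad\Xi(P):=\frac12\int_0^1\max_{\tau\in[0,1]}|\partial_\tau^2V(P^\tau_t)|\dd t .
\end{equation}
Here $\Xi(P)<\infty$, because $|T(x,y,z)|+\Delta W(x-y)\le C(1+|x|^q+|y|^q+|z|^q)$. Taking $P=P^\star$ and $\tau\downarrow0$ gives $g(P^\star)=0$. Thus $\mathcal SP^\star=P^\star$.

By Theorem~\ref{thm:convex}, $V$ lies above its tangents at fixed mean. Hence
\begin{equation}\label{tangent}
F(Q)-F(P)\ge F_P(Q)-F_P(P)\qquad\forall P,Q\in\A_0 .
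\end{equation}
Taking $Q=P^\star$ gives the upper bound in \eqref{certificate}. Applying \eqref{tangent} and \eqref{csiszar} at the base point $P^\star$ gives the lower bound.

Now let $P\in\A$ be any solution. By \eqref{certificate}, it suffices to show that $P\in\A_0$. Let $Q^\epsilon$ be the law of $X+\epsilon h$ under $P$, where $h_t=\ell_t-\E X_t$. The difference $F_P(Q^\epsilon)-F_P(P)$ is nonnegative and has three parts.
\begin{itemize}
\item The entropy contributes $-(\epsilon-\epsilon^2/2)\int_0^1|\dot h_t|^2\dd t$.
\item The term involving $T$ contributes $o(\epsilon)$. Indeed, $T$ is $C^1$ with a gradient that grows with order $q-1$. It is also symmetric and translation invariant, so $\iiint\nabla_xT\dd P_t^{\otimes3}=0$.
\item The term involving $\Delta W$ contributes at most $0$. Indeed, \eqref{schoenberg} for $\eta=Q^\epsilon_t-P_t$ says that $\iint\Delta W(x-y)\dd Q_t^\epsilon\dd P_t\ge L(P_t)$.
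\end{itemize}
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $h=0$.
\end{proof}

\subsection{Sinkhorn Algorithm}

Once $p$ is frozen inside $U$, the two equations in \eqref{system} are linear. Algorithm~\ref{alg} therefore has two nested loops, where the algorithm of \cite{ECH} has three. Its last step returns the iterate to the set on which the problem is convex.

\begin{algorithm}[ht]
\caption{Centered Mean-Field Sinkhorn}\label{alg}
\textbf{Inputs} $\pin$, $\pfin$, $W$, $\sigma$, a step $\tau\in(0,1]$, and the marginals $p^{(0)}$ of some $P^{(0)}\in\A_0$.\\
\textbf{for} $k=0,1,2,\dots$
\begin{enumerate}
\item Compute $U[p_t^{(k)}]$ for $t\in[0,1]$.
\item With this state cost frozen in \eqref{system}, run the classical Sinkhorn recursion to convergence, so that $\Phi_0\hat\Phi_0=\pin$ and $\Phi_1\hat\Phi_1=\pfin$.
\item Let $p_t^{(k+1)}$ be the translate of $(1-\tau)p_t^{(k)}+\tau\Phi_t\hat\Phi_t$ that has mean $\ell_t$.
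\end{enumerate}
\textbf{end for}
\end{algorithm}

The iterates are the marginals of the path laws
\[
P^{(k+1)}=\mathcal C\big((1-\tau)P^{(k)}+\tau\mathcal SP^{(k)}\big).
\]
Each of these meets both endpoint constraints. By \eqref{certificate}, its gap bounds its excess cost over the global optimum.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:rate}
Suppose in addition that $\pin$ and $\pfin$ have compact supports. Let $P^{(0)}\in\A_0$ be any law with $\sup_tm_8(P_t^{(0)})<\infty$, for instance the non-interacting bridge. There is $\tau_0>0$ such that, for all $\tau\in(0,\tau_0]$ and $k\ge0$,
\[
H(P^{(k)}|P^\star)\le J(P^{(k)})-J(P^\star)\le(1-\tau/2)^k\big(J(P^{(0)})-J(P^\star)\big).
\]
The inner Sinkhorn recursion contracts in the Hilbert metric with a ratio that is independent of $k$.
\end{theorem}

\begin{proof}
Let $P\in\A_0$ with $F(P)\le F(P^{(0)})$. By Proposition~\ref{prop}, $\int m_q(P_t)\dd t\le C$. Given its endpoints $(x,y)$, the law $\mathcal SP$ coincides with $R^P$ \cite[Proposition 2.3]{Leo14}. Its conditional density with respect to the Brownian bridge is therefore
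\[
Z(x,y)^{-1}\exp\Big(-\sigma^{-2}\int_0^1U[P_t](X_t)\dd t\Big),
\]
where $Z$ is the normalizing factor. By \eqref{Ubound}, the exponential is at most $C$. By \eqref{Ubound} and Jensen's inequality, $Z\ge c$ on the product of the two supports. These constants are uniform in $P$.

This has two consequences. First, the Sinkhorn kernel, which is the heat kernel times $Z$, lies between two fixed positive constants on that product. Birkhoff's theorem then gives a uniform contraction ratio; see \cite{CGP}. Second, if we set $|P|_8:=\sup_t(\E_P|X_t-\ell_t|^8)^{1/8}$, there is a constant $M\ge|P^{(0)}|_8$ such that $|\mathcal SP|_8\le M$ for all these $P$.

Suppose also that $|P|_8\le9M$. Let $Q:=\mathcal SP$ and $\omega(x):=1+|x|^4$. Since $q\le4$, we have $|T|\le C\omega(x)\omega(y)\omega(z)$ and $\Delta W(x-y)\le C\omega(x)\omega(y)$. By \eqref{second} and Cauchy--Schwarz,
\[
\Xi(P)\le C\sup_t\Big(\int\omega\dd|P_t-Q_t|\Big)^2\le2C\sup_t\int\omega^2\dd(P_t+Q_t)\cdot\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2 .
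\]
The last integral is at most $H(P|Q)$, which is at most $g(P)/\sigma^2$ by \eqref{csiszar}. So $\Xi(P)\le C_1g(P)$, where $C_1$ depends only on $M$ and the data.

Let $\tau_0:=\min\{1,1/(2C_1)\}$, $\tau\le\tau_0$ and $P^+:=\mathcal CP^\tau$. By \eqref{center}, \eqref{descent} and \eqref{certificate},
\[
F(P^+)\le F(P)-\frac\tau2g(P)\le F(P)-\frac\tau2\big(F(P)-F(P^\star)\big).
\]
Furthermore, $|P^\tau|_8\le9M(1-\tau+9^{-8}\tau)^{1/8}\le(9-\tau)M$, and recentering moves paths by at most $\tau M$. Hence $|P^+|_8\le9M$. Both hypotheses on $P$ thus pass to $P^+$. Induction gives the rate, and \eqref{certificate} gives the entropy bound.
\end{proof}

The step $\tau_0$ depends on the data and on $P^{(0)}$, and it may be small when the noise is weak. We do not analyze discretization error or inexact inner loops.

\section{Attractive and Repulsive Examples}

\subsection{Attractive Powers Outside $[2,3]$}

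\begin{theorem}\label{thm:sharp}
Assume \textbf{A1$'$} with $\alpha\notin[2,3]$. For every sufficiently small $\sigma$, there are mixtures $\pin,\pfin$ of at most five Gaussians for which \eqref{MFSB} has two distinct optimal flows $p$. Consequently, under \textbf{A1$'$}, the solution is unique for all $\sigma>0$ and all endpoints satisfying \textbf{A2} if and only if $2\le\alpha\le3$.
\end{theorem}

\begin{proof}
Call a measure \emph{symmetric} if it is invariant under the reflection $x_2\mapsto-x_2$. We construct symmetric endpoints for which no optimal flow is symmetric. An optimal flow exists by Proposition~\ref{prop}, and its reflection is then a second one.

The dilation $x\mapsto\Lambda x$ changes $(\beta,\sigma)$ into $(\Lambda^{2-\alpha}\beta,\Lambda\sigma)$. As $\alpha\ne2$, it suffices to treat one value of $\beta$, which will be small. Write $D=\beta^2D_1$. In Steps 1--3, $w$ and $K$ refer to $\beta=1$.

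\emph{Step 1: a transport problem with ties.} A \emph{diamond} with center $o\in\R e_1$ and radius $\varrho$ is the pair of measures $\frac12\sum_{i=\pm1}\delta_{o+i\varrho e_1}$ and $\frac12\sum_{j=\pm1}\delta_{o+j\varrho e_2}$. Its couplings give weight $(1+\theta ij)/4$ to the pair $(i,j)$, where $\theta\in[-1,1]$. All of them have the same quadratic cost.

We will build symmetric atomic measures $\mu,\nu$ out of diamonds, in such a way that the optimal couplings $\pi^\theta$ for the quadratic cost are indexed by one such parameter per diamond. Let $p_t^\theta$ be the law of $(1-t)\xi+t\zeta$ for $(\xi,\zeta)\sim\pi^\theta$, and let
\[
G(\theta):=\int_0^1D_1(p_t^\theta)\dd t .
\]
The reflection sends $\theta$ to $-\theta$. So $G$ is even, and only $\theta=0$ gives a symmetric flow. We will arrange that
\begin{equation}\label{goal}
G(\theta)<G(0)\quad\text{for some }\theta .
\end{equation}

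\emph{Step 2: the case $1<\alpha<2$.} Take a single diamond with $o=0$ and $\varrho=1$. Let $z=(1-t)e_1+te_2$ with $0<t<1$. For $k=1,2$, the $k$th component of $(w*p_t^\theta)(z)$ equals
\[
2^{\alpha-2}|z|^{\alpha-2}z_k\ \text{ if }\theta=1,\qquad2^{\alpha-3}\big(z_k^{\alpha-2}+|z|^{\alpha-2}\big)z_k\ \text{ if }\theta=0 .
\]
The second is strictly larger, since $\alpha<2$. In each case the force has the same norm at all atoms. Hence $G(1)<G(0)$.

\emph{Step 3: the case $\alpha>3$.} Take the diamond with $o=e_1$ and $\varrho=1/10$, together with its dilate by a factor $\epsilon\le1/10$. Give each of them mass $m<1/2$. Put the remaining mass of both $\mu$ and $\nu$ at the origin. The nearest targets of each atom of $\mu$ are exactly those in its own cluster. So the optimal couplings are those that preserve the three clusters, and they are indexed by $\theta\in[-1,1]^2$.

Let $\eta_t:=\frac14\sum_{i,j}ij\,\delta_{e_1+\varrho(i(1-t)e_1+jte_2)}$, and let $\eta_t^\epsilon$ be its dilate by $\epsilon$. Then $p_t^\theta=p_t^0+m(\theta_1\eta_t+\theta_2\eta_t^\epsilon)$. Since $G$ is an even polynomial of degree at most three, $G(\theta)-G(0)$ is a quadratic form. As $m\to0$, we have $p_t^0\to\delta_0$. Then \eqref{second} and the homogeneity of $K$ give
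\begin{equation}\label{form}
m^{-2}\big(G(\theta)-G(0)\big)\to I(1)\theta_1^2+2I(\epsilon)\theta_1\theta_2+\epsilon^{2\alpha-2}I(1)\theta_2^2,
\end{equation}
where $I(\epsilon):=\int_0^1\iint K(x,\epsilon y)\,\eta_t(\mathrm dx)\eta_t(\mathrm dy)\dd t$.

Since $\alpha>3$, the kernel $K$ is $C^2$ and $w(y)=o(|y|^2)$. Hence
\[
\partial_{y_1}\partial_{y_2}K(x,0)=\langle w(x),\partial_1\partial_2w(x)\rangle=(\alpha-2)^2|x|^{2\alpha-6}x_1x_2 .
\]
The only nonzero moment of $\eta_t$ of order at most two is $\int y_1y_2\dd\eta_t=\varrho^2t(1-t)$. Taylor's formula gives
\[
\lim_{\epsilon\to0}\frac{I(\epsilon)}{\epsilon^2}=(\alpha-2)^2\varrho^2\int_0^1t(1-t)\int|x|^{2\alpha-6}x_1x_2\dd\eta_t\dd t>0 .
\]
The sign holds because $x_1\mapsto x_1(x_1^2+\varrho^2t^2)^{\alpha-3}$ is strictly increasing. As $2\alpha-2>4$, the determinant $\epsilon^{2\alpha-2}I(1)^2-I(\epsilon)^2$ of \eqref{form} is negative for small $\epsilon$. Fixing such an $\epsilon$, and then a small $m$, gives \eqref{goal}.

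\emph{Step 4: restoring the noise.} Let $\pin=\mu*\mathcal N(0,\sigma^2\mathrm{Id})$ and $\pfin=\nu*\mathcal N(0,\sigma^2\mathrm{Id})$. We claim that if $\beta$ is small and $\sigma^{\min\{1,\alpha-1\}}\le\beta^3$, then no optimal flow is symmetric. Suppose not. Then there is a sequence of such parameters with $\beta\to0$, and of minimizers $P$ with symmetric marginals. We omit the sequence index. Let $\mathsf w$ be the $2$-Wasserstein distance between $\mu$ and $\nu$, and let $\mathsf d:=\int_0^1D_1(P_t)\dd t$.

Take $\theta$ as in \eqref{goal} and $(\xi,\zeta)\sim\pi^\theta$. Let $O$ be an independent stationary solution of $\mathrm dO_t=-\frac12O_t\dd t+\mathrm dB_t$, so that $O_t\sim\mathcal N(0,\mathrm{Id})$. The law of $(1-t)\xi+t\zeta+\sigma O_t$ lies in $\A$, and this process has drift $\zeta-\xi-\sigma O_t/2$. Comparing $P$ with it and using $L\ge0$, we get
\[
2F(P)\le\mathsf w^2+\beta^2G(\theta)+o(\beta^2).
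\]
On the other hand, \eqref{E1} for $\alpha>3$, or \eqref{E2} and Jensen's inequality for $\alpha<2$, give
\[
\sigma^2\int_0^1L(P_t)\dd t\le C\beta\sigma^{\min\{2,2\alpha-2\}}(1+\|v\|^2+\mathsf d),
\]
with $C$ independent of $\beta$ and $\sigma$. Together these yield
\begin{equation}\label{upper}
\|v\|^2+\beta^2\mathsf d\le\mathsf w^2+\beta^2G(\theta)+o(\beta^2)(1+\|v\|^2+\mathsf d).
\end{equation}
In particular, $\|v\|$ is bounded. Next, $\bar v:=\int_0^1v_t\dd t=X_1-X_0-\sigma B_1$ satisfies
\begin{equation}\label{lower}
\|v\|^2=\|\bar v\|^2+\|v-\bar v\|^2,\qquad\|\bar v\|\ge\|X_1-X_0\|-\sigma\sqrt d\ge\mathsf w-3\sigma\sqrt d .
\end{equation}
Since $\sigma=o(\beta^2)$, \eqref{upper} and \eqref{lower} imply
\[
\limsup\mathsf d\le G(\theta),\qquad\|v-\bar v\|\to0,\qquad\|X_1-X_0\|\to\mathsf w .
\]
Along a subsequence, the law of $(X_0,X_1)$ therefore converges to an optimal coupling of $\mu$ and $\nu$, and $X_t-(1-t)X_0-tX_1\to0$ in $L^2$. The limit flow is symmetric, so $P_t\to p_t^0$ for all $t$. By \eqref{lsc} and Fatou's lemma, $G(0)\le\liminf\mathsf d\le G(\theta)$. This contradicts \eqref{goal}.

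The last assertion of the theorem now follows from Theorem~\ref{thm:unique}.
\end{proof}

The construction needs two dimensions. We leave open whether uniqueness can fail when $d=1$ and $\alpha\notin[2,3]$.

\subsection{Coulomb Repulsion in the Plane}

Let $d=2$ and $W=-\beta\log|x|$ with $\beta>0$. We take $q=2$, and require that competitors in \eqref{MFSB} have a square-integrable interaction force. Since $\Delta W=-2\pi\beta\delta_0$, the running cost is
\[
V(p)=\tfrac12D(p)+\pi\beta\sigma^2\|p\|_2^2 .
\]
Here $D$ is not convex, but the second term can compensate for it.

\begin{theorem}\label{thm:coulomb}
The functional $V$ is convex on the square-integrable PDFs if and only if $\beta\le\frac32\sigma^2$. In that case, \eqref{MFSB} has a unique solution for all endpoints satisfying \textbf{A2}.
\end{theorem}

\begin{proof}
The H\"older and Hardy--Littlewood--Sobolev inequalities give
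\begin{equation}\label{HLS}
\int(|x|^{-1}*p)^2\dd p\le C\|p\|_{3/2}^3\le C\|p\|_2^2 .
\end{equation}
So the integrals in \eqref{second} converge absolutely, and that formula remains valid. Let $\vartheta$ be the angle between $x$ and $y$, and let $a=\log(|x|/|y|)$. Direct calculation gives Melnikov's curvature identity \cite{Mel},
\[
K(x,y)=\frac{2\beta^2\sin^2\vartheta}{|x-y|^2}=\frac{\beta^2}{|x||y|}\,\kappa(a,\vartheta),\qquad\kappa(a,\vartheta):=\frac{\sin^2\vartheta}{\cosh a-\cos\vartheta}.
\]
In log-polar coordinates, $\eta\mapsto|x|\eta$ is an isometry from $L^2(\R^2)$ onto $L^2(\R\times\mathbb S^1)$. It turns the kernel $K$ into convolution with the integrable function $\beta^2\kappa$.

From $\sin\vartheta/(\cosh a-\cos\vartheta)=2\sum_{n\ge1}e^{-n|a|}\sin n\vartheta$, we get
\[
\kappa=e^{-|a|}+e^{-2|a|}\cos\vartheta-\sum_{n\ge2}\big(e^{-(n-1)|a|}-e^{-(n+1)|a|}\big)\cos n\vartheta .
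\]
The Fourier multiplier of $\kappa$ is thus positive on the angular modes $0$ and $\pm1$. On the modes $\pm n$ with $n\ge2$, its minimum is $-4\pi/(n^2-1)$, attained at zero frequency in $a$. Hence
\[
\iint K\dd\eta\dd\eta\ge-\frac{4\pi}3\beta^2\|\eta\|_2^2 .
\]
The constant is approached by bounded, compactly supported $\eta$ in the angular modes $\pm2$. Such $\eta$ have zero mass and zero first moment. By \eqref{second},
\[
\partial_\tau^2V(p+\tau\eta)\ge\Big(2\pi\beta\sigma^2-\frac{4\pi}3\beta^2\Big)\|\eta\|_2^2 ,
\]
which proves convexity for $\beta\le\frac32\sigma^2$.

If $\beta>\frac32\sigma^2$, take a nearly extremal $\eta$ as above. The bracket in \eqref{second} is bounded and continuous in $z$. Choose a bounded PDF $p$ that has almost all of its mass near $0$ and is bounded away from zero on the support of $\eta$. Then $\partial_\tau^2V(p+\tau\eta)<0$ at $\tau=0$, so $V$ is not convex.

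It remains to relate $V$ to \eqref{MFSB}. A Fokker--Planck flow with square-integrable drift, started from a PDF with finite entropy and second moment, has time-integrable Fisher information \cite[Section 7.4]{BKRS}. In the plane, $\|p\|_2^2\le C\int|\nabla p|^2/p$. So $\int_0^1\|P_t\|_2^2\dd t<\infty$ for every $P\in\A$, and the force is square integrable by \eqref{HLS}.

Apply \eqref{ito} to $W_\epsilon=-\frac\beta2\log(|x|^2+\epsilon)$. We have $|\nabla W_\epsilon|\le\beta/|x|$, and $-\Delta W_\epsilon/(2\pi\beta)$ is an approximate identity. The endpoint energies are finite by \textbf{A2}. By \eqref{HLS} and dominated convergence, \eqref{ito} holds for $W$. So $\sigma^2J-F$ is again constant on $\A$.

The kernel $T$ is nonnegative. It is lower semicontinuous if we set it to zero wherever two of its arguments coincide. Thus $V\ge0$ is weakly lower semicontinuous, and $F$ has a minimizer because sublevel sets of the entropy are compact. For $\beta\le\frac32\sigma^2$, $F$ is strictly convex on $\A$, so the minimizer is unique.
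\end{proof}

We do not know whether uniqueness, as opposed to convexity, fails for $\beta>\frac32\sigma^2$.

\end{document}
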